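# Logarithmic Regret in Delay-Adaptive Minimum-Variance Control of Generic First-Order Hyperbolic PIDEs with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a first-order hyperbolic partial integro-differential equation (PIDE) with white noise at the inlet, unknown coefficient functions and an unknown input delay. Only the outlet is measured. The coefficients have one derivative, and bounds on the delay and on the input–output kernel are known. When the delay is unknown, we also assume a known lower bound on the modulus of one value of the nominal gain, which is generically nonzero. We construct a controller whose expected minimum-variance regret is $d\log T+O(1)$, where $d$ is the trace of an explicit operator, and we prove that $d$ is optimal in the local minimax sense. The logarithm is due to the delay in the loop. For an in-domain actuator and a known delay, the minimax regret over an $H^1$ ball is $T^{1/3+o(1)}$ if the loop delay is shorter than the transit time of the plant, and of order $\log T$ otherwise.

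**Keywords:** first-order hyperbolic PIDE, delay-adaptive control, output feedback, self-tuning regulator, regret

## 1. Introduction

Transport processes with recirculation, such as heat exchangers and pipe flows, lead to first-order hyperbolic PIDEs. Their coefficients are seldom known accurately, their inputs arrive after an uncertain travel time, and their inflows fluctuate. A controller must then learn the plant while regulating it, and it is natural to ask how much performance this has to cost.

Backstepping controllers for a known PIDE were obtained in [2]. Bernard and Krstic [3] treated unknown functional coefficients by output feedback, without input delay. Further designs appear in [4] and, for nonlinear Volterra plants, in [5]. Delay-adaptive control was developed for ODEs in [6]. Wang, Qi and Krstic [1] carried it to the PIDE considered here, with known coefficients and with both the plant state and the actuator state measured. Finite-time delay identification for hyperbolic PDE–ODE cascades was achieved in [7]. These works prove stability and regulation without noise. Transient performance motivates the choice of update law in [1], but to our knowledge the best attainable performance has not been determined.

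For finitely many parameters the question is classical. The regret of a self-tuning regulator [8], that is, its accumulated excess output variance, grows like $\log T$ with a constant that counts the parameters [9, 10, 11]; see [12] for recent work. For an unknown function one would therefore expect a power of $T$. The bounds in [13, 14] for other infinite-dimensional control problems are indeed powers of $T$.

We show that the plant of [1] behaves differently. A signal takes at least as long to go from the controller to the sensor as the memory of the plant lasts. As a result, an error in the unknown kernel passes through a Hilbert–Schmidt operator before it reaches the cost. The contributions are the following.

(1) Under Assumption 1, an output-feedback controller attains regret $d\log T+O(1)$ from every initial state (Theorem 1). It needs no actuator-state measurement, no probing signal and no known stabilizing gain.

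(2) For zero initial data, no controller achieves a smaller constant uniformly on a neighborhood of a plant, even if it is told the delay (Theorem 2).

(3) For a known delay and an in-domain actuator, the minimax regret over an $H^1$ ball drops from $T^{1/3+o(1)}$ to order $\log T$ exactly when the loop delay reaches the transit time (Theorem 3).

Several tools are borrowed. The change of variables is from [3], and the minimum-variance identity is the continuous-time form of the one in [8]. In statistics, convolutions of an unknown density are known to be estimable at the parametric rate [15]. Our estimator is a one-step correction [16] in an online form [17]. Fast delay estimation from rough signals appears in [18], switching over a finite list of gains in [19], and the van Trees inequality [20] is used for regret bounds in [21].

Section 2 states the problem and solves it for known parameters. Section 3 gives the adaptive design, and Section 4 computes its regret. Section 5 contains the lower bounds, Section 6 an example, and Section 7 concludes.

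**Notation.** Kernels vanish on $(-\infty,0)$, and functions on $[0,1]$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm, $V(h)$ for the total variation on $\mathbb R$, and $\delta_\eta$ for the Dirac mass at $\eta$, with $\delta=\delta_0$. For compactly supported kernels, $\|h\|_\infty\le V(h)$ and
$$
\begin{gathered}
\|h-\delta_\eta*h\|_{L^1}\le|\eta|V(h),\qquad \|h-\delta_\eta*h\|^2\le2|\eta|\,\|h\|_\infty V(h),\\
V(h_1*h)\le\|h_1\|_{L^1}V(h),\qquad \|\partial(h_1*h)\|\le\|h_1\|V(h).
\end{gathered}\tag{1}
$$
If $y=\dot Y$ with $Y$ continuous, then $(h*y)(t)=\int h(t-s)\,\mathrm dY(s)$. For $h$ supported in $[0,H]$, its modulus is at most $V(h)\operatorname{osc}_{[t-H,t]}Y$. With $e_0=1$ and $e_j(s)=\sqrt2\cos(j\pi s)$ on $[0,1]$,
$$
\|h\|_{H^1}^2=\sum_j(1+\pi^2j^2)\langle h,e_j\rangle^2,\qquad \|h\|_{-1}^2=\sum_j(1+\pi^2j^2)^{-1}\langle h,e_j\rangle^2 .
$$
Primes label a second parameter and never denote derivatives. The constants $c,C>0$ may change from line to line.

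## 2. Problem statement and the non-adaptive optimal controller

Consider, for $x\in(0,1)$ and $t>0$,
$$
u_t(x,t)=u_x(x,t)+g(x)u(0,t)+\int_0^xf(x,s)u(s,t)\,\mathrm ds,\tag{2}
$$
$$
u(1,t)=U(t-D)+\dot W_0(t),\qquad y(t)=u(0,t).\tag{3}
$$
Here $g\in H^1(0,1)$, $f\in C^1$, $D\ge0$, and $W_0$ is a standard Brownian motion. The initial data $u(\cdot,0)$ and $U|_{[-D,0)}$ are deterministic and square integrable. The equations are understood after one integration in time, so the measured signal is the continuous process $Y(t)=\int_0^ty$.

As in [3], put $\tilde u(x,t)=u(x,t)-\int_0^x\chi(x,s)u(s,t)\,\mathrm ds$, where
$$
\chi_x+\chi_s=\int_s^x\chi(x,\sigma)f(\sigma,s)\,\mathrm d\sigma-f(x,s),\qquad\chi(1,s)=0 .
$$
Successive approximation along characteristics gives a unique $\chi\in C^1$. Then $\tilde u_t=\tilde u_x+\theta(x)y(t)$, the boundary values of $\tilde u$ and $u$ agree, and
$$
\theta(x)=g(x)-\int_0^x\chi(x,s)g(s)\,\mathrm ds+\chi(x,0).
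$$
For fixed $f$, the map $g\mapsto\theta$ is an affine homeomorphism of $H^1$.

Set $L=1+D$, $W(t)=W_0((t-1)_+)$ and $\xi=\dot W$. Integration along characteristics gives
$$
y=b+\xi,\qquad b=\theta*y+U(\cdot-L),\qquad t\ge1.\tag{4}
$$
On $[0,1]$, $y$ is a deterministic $L^2$ function. The unknown parameter is $p=(\theta,L)$, and we call $L$ the *loop delay*.

**Remark 1.** Suppose that $f=0$ and that the input is moved from the boundary to a point $x_0\in(0,1)$, where it acts as the source $\delta_{x_0}(x)U(t-D)$. Then (4) holds with $\theta=g$ and $L=x_0+D$, which may be less than $1$. We therefore allow every $L>0$ in (4).

A *controller* is a measurable causal map $Y\mapsto U$ that returns a locally square integrable input for every continuous path. The closed loop has a unique global solution, constructed in steps of length $L$. It is adapted to the filtration $(\mathcal F_t)$ of $W$.

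Let $r$ solve $r=\theta+\theta*r$, and define
$$
r_L=r1_{[0,L)},\quad F=\delta+r_L,\quad A=\delta-\theta,\quad\kappa(\tau)=(\theta*F)(L+\tau)\quad(\tau\ge0).\tag{5}
$$
The kernel $\kappa$ is supported in $[0,1]$. Since $\theta*F=r$ on $[0,L)$,
$$
F*A+\delta_L*\kappa=\delta.\tag{6}
$$
Introduce the target variable
$$
z=F*U+\kappa*y.\tag{7}
$$
Equation (4) reads $A*y=\delta_L*U+\xi$. Convolving it with $F$ and with $\kappa$, and using (6), gives the inverse transformation
$$
y=F*\xi+z(\cdot-L),\qquad U=-\kappa*\xi+A*z,\qquad t\ge2+L.\tag{8}
$$
For zero initial data, (4) and (8) hold for all $t$, with all signals zero at negative times.

No controller can affect the white component $\xi$ of the output, so we use the usual minimum-variance cost $b^2=(y-\xi)^2$. By (8), $b(t)=(r_L*\xi)(t)+z(t-L)$, and the first term is centered and independent of $\mathcal F_{t-L}$. Hence
$$
\mathbb E\,b(t)^2=\|r_L\|^2+\mathbb E\,z(t-L)^2.\tag{9}
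$$
When $p$ is known, the optimal output feedback is thus $z=0$, that is, $U=-r_L*U-\kappa*y$. The *regret* of a controller is
$$
\mathcal R_p(T)=\mathbb E\int_1^Tb(t)^2\,\mathrm dt-T\|r_L\|^2.\tag{10}
$$
For $L\ge1$, define $\Gamma$ on $L^2(0,1)$, $\mathcal J:L^2(0,1)\to L^2(0,\infty)$ and the *effective dimension* $d(p)$ by
$$
\langle h_1,\Gamma h_2\rangle=\langle F*h_1,F*h_2\rangle,\qquad\mathcal Jh=-(F*F*h)(L+\cdot),\qquad d(p)=\operatorname{tr}(\mathcal J\Gamma^{-1}\mathcal J^*).\tag{11}
$$
Lemma 1 will show that $d(p)<\infty$.

## 3. Design of a delay-adaptive output feedback

### 3.1 Adaptive control design

**Assumption 1.** The parameter $p$ lies in a known set $\Theta$ of one of two forms.

- *Unknown delay:* $\Theta=\{(\theta,L):\|\theta\|_{H^1}\le M,\ 1\le L\le1+\bar D,\ |\kappa(0)|\ge c_0\}$, where $c_0>0$.
- *Known delay:* $\Theta=\{\theta:\|\theta\|_{H^1}\le M\}\times\{L\}$.

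The numbers $M$, $\bar D$ and $1/c_0$ may be arbitrarily large. For fixed $L\ge1$, the value $\kappa(0)=\int_0^1\theta(s)r(L-s)\,\mathrm ds$ is a real analytic function of $\theta\in H^1$ and is positive at $\theta\equiv1$. So $\kappa(0)\ne0$ on an open dense set.

Let $\Theta^+$ be defined like $\Theta$, with $M+1$ and $c_0/2$ in place of $M$ and $c_0$. Fix $H\ge2$ such that $L+1\le H$ on $\Theta^+$. Both sets are totally bounded in the metric
$$
\operatorname{dist}(p,p')=\|\theta-\theta'\|+|L-L'|^{1/2}.
$$
For $p'\in\Theta^+$, *mode $p'$* is the certainty-equivalence law
$$
U=-r'_{L'}*U-\kappa'*y,\tag{12}
$$
with the kernels (5) computed from $p'$. It uses only $Y$ and the controller's own past commands.

### 3.2 Target system for the plant with unknown parameters

In mode $p'$ we have $z=(F-F')*U+(\kappa-\kappa')*y$. For $t\ge2H$, substitution of (8) yields
$$
z=B*\xi+P*z,\qquad B=F'*\kappa-\kappa'*F,\qquad P=(F-F')*A+\delta_L*(\kappa-\kappa').\tag{13}
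$$
The kernels $B$ and $P$ are supported in $[0,H]$.

**Lemma 1.** *Let $\|\theta\|_{H^1},\|\theta'\|_{H^1}\le M+1$ and $L,L'\le H-1$, with $L=L'$ or $L,L'\ge1$.*

*(a) The kernels $\theta,r_L,\kappa,B,P$ have variation at most $C$, and $\|B\|+\|P\|\le C\operatorname{dist}(p,p')$.*

*If $L,L'\ge1$, the following also hold.*

*(b) $\kappa$ is $C$-Lipschitz on $[0,1]$, and $\|\kappa-\kappa'\|_\infty\le C(\|\theta-\theta'\|+|L-L'|)$.*

*(c) $\|B-\mathcal J(\theta'-\theta)\|\le C\operatorname{dist}(p,p')^2$ and $\|\mathcal Jh\|\le C\|h\|_{-1}$. In particular, $\mathcal J$ is Hilbert–Schmidt.*

*(d) $\Gamma\ge cI$, $\|\Gamma-\Gamma'\|\le C\operatorname{dist}(p,p')$ and $\|\Gamma^{-1}h-h\|_{H^1}\le C\|h\|$.*

*Proof.* Gronwall's inequality bounds $r$ on $[0,H]$. Then $r=\theta+\theta*r$ and (1) bound its variation there. Moreover,
$$
r'-r=(\delta+r)*(\delta+r')*(\theta'-\theta),
$$
so $\|r_L-r'_{L'}\|\le C\operatorname{dist}(p,p')$. For $L\ge1$ we have $\kappa(\tau)=\int_\tau^1\theta(s)r(L+\tau-s)\,\mathrm ds$, which gives (b). Part (a) now follows from (1), (5) and (13).

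For (c), first let $L'=L$. By (6),
$$
\delta_L*B=F'*(\delta-F*A)-(\delta-F'*A')*F=F'-F-F*F'*(\theta'-\theta).
$$
Since $F'-F$ vanishes on $[L,\infty)$,
$$
B-\mathcal J(\theta'-\theta)=-\big(F*(r'_L-r_L)*(\theta'-\theta)\big)(L+\cdot),
$$
whose norm is at most $C\|\theta'-\theta\|^2$. Changing the delay of $p'$ from $L$ to $L'$ changes $F'$ by $O(|L-L'|)$ in $L^1$ and $\kappa'$ by $O(|L-L'|)$ in $L^\infty$. It therefore changes $B$ by $O(|L-L'|)$ in $L^2$. This proves the first bound.

Because $h$ is supported in $[0,1]$ and $L\ge1$, the Dirac part of $F*F$ does not contribute to $\mathcal Jh$:
$$
(\mathcal Jh)(\tau)=-\int_0^1\varrho(L+\tau-s)h(s)\,\mathrm ds,\qquad\varrho=2r_L+r_L*r_L.\tag{14}
$$
As $V(\varrho)\le C$, (1) shows that $\mathcal J^*$ maps $L^2$ boundedly into $H^1$. The second bound follows by duality.

For (d), (6) gives $h=A*F*h$ on $[0,1]$, so $\|h\|\le C\|F*h\|$. The bound on $\Gamma-\Gamma'$ follows from that on $r_L-r'_{L'}$. The operator $\Gamma-I$ is convolution with a function of bounded variation, restricted to $(0,1)$, so it maps $L^2$ boundedly into $H^1$. Finally, $\Gamma^{-1}-I=-(\Gamma-I)\Gamma^{-1}$. ∎

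The controller can compute the quantity
$$
S(t)=\sup_{[t-2H,t)}|U|+\operatorname{osc}_{[t-2H,t]}Y.
$$

**Lemma 2.** *There are $C_0\ge1$ and $\varepsilon_0>0$, depending only on $M$ and $H$, with the following property. Let mode $p'$ be used on $[t,t+3H)$, where $t\ge4H$, and put $w=\operatorname{osc}_{[t-H,t+3H]}W$. Then $S\le C_0(S(t)+w)$ on $[t,t+3H]$. If $\operatorname{dist}(p,p')\le\varepsilon_0$, then $S(t+3H)\le\frac12S(t)+C_0w$.*

*Proof.* By (7), $|z|\le CS(t)$ on $[t-H,t)$. On $[t,t+3H)$ we have $|B*\xi|\le Cw$, so (13) and Gronwall's inequality give $|z|\le C(S(t)+w)$. The first claim follows from (8).

If $\operatorname{dist}(p,p')\le\varepsilon_0$ and $\varepsilon_0$ is small, then $\|P\|_{L^1}\le C\varepsilon_0\le\frac12$. Hence $|z|\le C(\varepsilon_0S(t)+w)$ on $[t,t+3H)$. On $[t+H,t+3H)$, formulas (8) involve only these values of $z$. Thus $S(t+3H)\le C(\varepsilon_0S(t)+w)$, and it suffices to decrease $\varepsilon_0$. ∎

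### 3.3 The parameter update law

Choose an $\varepsilon_0$-net $p^1,\dots,p^N$ of $\Theta$ and an integer $J\ge2$ with $(2C_0)^N2^{-J}\le\frac12$. Put $\ell=3HJ$ and $t_k=k\ell$. Each *epoch* $I_k=[t_k,t_{k+1})$, $k\ge1$, consists of $J$ *blocks* of length $3H$. On $[0,t_1)$ we set $U=0$. Write $b_{p'}=\theta'*y+U(\cdot-L')$.

*Pilot estimate.* For $k\ge3$, take a $k^{-1/3}$-net $\mathcal N_k\subset\Theta$ with $\log|\mathcal N_k|\le Ck^{1/3}\log k$. Such a net exists, as one sees by truncating the cosine series after $Ck^{1/3}$ terms and rounding. Let
$$
\bar p_k=(\bar\theta_k,\bar L_k)\in\arg\max_{p'\in\mathcal N_k}\int_{t_1}^{t_{k-1}}\Big(b_{p'}\,\mathrm dY-\tfrac12b_{p'}^2\,\mathrm dt\Big),\tag{15}
$$
with ties broken in a fixed order. Set $\bar p_1=\bar p_2=p^1$.

*Corrected estimate.* Let $K_i=\lceil i^{1/4}\rceil$, and let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{e_j:j\le K_i\}$. With $\psi_{ij}=\Gamma_{\bar p_i}^{-1}e_j$, define
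$$
Z_i=\bar\theta_i+\sum_{j\le K_i}\frac{e_j}{\ell}\int_{I_i}(\psi_{ij}*y)\,(\mathrm dY-b_{\bar p_i}\,\mathrm dt),\qquad\hat\theta_k=\frac1{k-2}\sum_{i=1}^{k-2}Z_i.\tag{16}
$$
Put $\hat p_k=(\hat\theta_k,\bar L_k)$ if $k\ge3$ and this pair lies in $\Theta^+$. Otherwise put $\hat p_k=\bar p_k$. Both $\bar p_k$ and $\hat p_k$ are $\mathcal F_{t_{k-1}}$-measurable.

*Supervisor.* Epoch $k$ begins in mode $\hat p_k$. At the end of each block $[t,t+3H)$ the controller tests whether
$$
S(t+3H)\le\tfrac12S(t)+\log k.\tag{17}
$$
If so, it keeps the mode. If not, it moves to the next entry of the cyclic list $(\hat p_k,p^1,\dots,p^N)$.

**Remark 2.** On each block, (12) is a linear Volterra equation for $U$ with bounded forcing. The Itô integrals in (15)–(16) have adapted càdlàg integrands, so they can be defined as measurable functionals of the path [22]. Thus (12) and (15)–(17) define a controller in the sense of Section 2, and the closed loop is globally well posed.

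## 4. The regret of the closed-loop system under the delay-adaptive control

**Theorem 1.** *Let Assumption 1 hold with $L\ge1$, a restriction that is automatic for the plant (2)–(3). Apply the controller (12), (15)–(17). For all square integrable initial data,*
$$
\mathbb E\,z(t)^2=\frac{d(p)}t+O(t^{-26/25}),\qquad\mathcal R_p(T)=d(p)\log T+O(1).\tag{18}
$$
*For zero initial data the remainders are uniform in $p\in\Theta$.*

*Furthermore, let $(u^*,U^*)$ be the trajectory of (2)–(3) with the same noise when the optimal non-adaptive law is used from time $t_1$. Then, as $t\to\infty$,*
$$
\mathbb E\big(\|u(\cdot,t)-u^*(\cdot,t)\|^2+|U(t)-U^*(t)|^2\big)=O(1/t).\tag{19}
$$

The proof has three steps.

- The supervisor bounds all signals, whatever the estimates are.
- The pilot finds $\theta$ to accuracy about $k^{-1/3}$ and $L$ to accuracy about $k^{-2/3}$.
- In the weak norm that $\mathcal J$ sees, the error of the corrected estimate is an explicit martingale average plus a smaller term.

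We write $X_k\prec a_k$ if $\|X_k\|_{L^q(\mathbb P)}\le C_{q,\varepsilon}k^\varepsilon a_k$ for all $q<\infty$ and $\varepsilon>0$. The constants are uniform in $p\in\Theta$ and in auxiliary indices such as $j$ or $t\in I_k$. They depend on the initial data only through $\|y\|_{L^2(0,1)}$ and $\|U\|_{L^2(-D,0)}$. Such bounds can be added, multiplied and maximized over polynomially many indices.

Events of probability $O(k^{-n})$ for every $n$ are called *negligible*. By Hölder's inequality they can be ignored when the variables concerned have polynomially bounded moments, as is always the case below.

### 4.1 Global bounds on the closed-loop signals

**Lemma 3.** *$\sup_{[t_k-3H,\,t_{k+1})}(S+|U|+|b|+|z|)\prec1$.*

*Proof.* Put $w_k=\operatorname{osc}_{[t_k-H,t_{k+1}]}W$, and call epoch $k$ *quiet* if $C_0w_k\le\log k$. The probability that it is not quiet is at most $Ce^{-c\log^2k}$.

In a quiet epoch, a mode within $\varepsilon_0$ of $p$ passes every test, by Lemma 2. The list contains such a mode, so at most $N$ tests fail. Lemma 2 and the choice of $J$ give
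$$
S(t_{k+1})\le\lambda_kS(t_k)+C(w_k+\log k),
$$
where $\lambda_k=\frac12$ if the epoch is quiet and $\lambda_k=C_0^J$ otherwise.

The $\lambda_k$ with even indices are independent, and so are those with odd indices. Also $\mathbb E(2\lambda_k)^q\le1+C_qe^{-c\log^2k}$, and the last term is summable in $k$. By the Cauchy–Schwarz inequality, $\|\prod_{i=m}^k\lambda_i\|_{L^q}\le C_q2^{m-k}$.

Before $t_1$ the loop is open and all moments are finite. Iterating the recursion therefore gives $\|S(t_k)\|_{L^q}\le C_q\log(k+1)$. Lemma 2, (4) and (7) complete the proof. ∎

**Lemma 4.** *There are random variables $\Lambda_k\prec1$ such that, simultaneously for all kernels $h$ of bounded variation supported in $[0,2H]$ and all $\eta\in[0,H]$,*
$$
\|h*y\|^2_{L^2(I_k)}\le\Lambda_k\big(\|h\|^2+k^{-2}V(h)^2\big),\tag{20}
$$
$$
\|U-U(\cdot-\eta)\|^2_{L^2(I_k)}\le\Lambda_k(\eta+k^{-2}).\tag{21}
$$

*Proof.* Let $y_j$ and $h_j$, $j\in\mathbb Z$, be the Fourier coefficients of period $\ell+2H$ of $y$ restricted to $[t_k-2H,t_{k+1}]$ and of $h$. By (4) and Lemma 3, $y_j\prec1$ uniformly in $j$. On $I_k$, the function $h*y$ coincides with the periodic convolution. Its squared norm is thus at most $C\sum_j|h_j|^2|y_j|^2$. Since $\sum_j|h_j|^2\le C\|h\|^2$ and $|h_j|\le CV(h)/|j|$, (20) holds with
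$$
\Lambda_k=C\max_{|j|\le k^2}|y_j|^2+Ck^2\sum_{|j|>k^2}j^{-2}|y_j|^2\prec1 .
$$
If $s$ and $s-\eta$ lie in one block, with mode $p'$, then
$$
U(s)-U(s-\eta)=-\big((\delta-\delta_\eta)*r'_{L'}*U\big)(s)-\big((\delta-\delta_\eta)*\kappa'*y\big)(s).
$$
By (1), the first term is at most $C\eta\sup|U|$, with the supremum taken over the interval in Lemma 3. The second is covered by (20), with $\|h\|^2\le C\eta$ and $V(h)\le C$. The remaining $s\in I_k$ form a set of measure at most $J\eta$. Enlarging $\Lambda_k$ gives (21). ∎

### 4.2 Convergence of the pilot estimate

**Lemma 5.** *$\operatorname{dist}(\bar p_k,p)\prec k^{-1/3}$.*

*Proof.* For a fixed $p'\in\Theta$, put $h=\theta'-\theta$, $\Delta=b_{p'}-b$ and
$$
Q(p')=\int_{t_1}^{t_{k-1}}\Delta^2\,\mathrm dt,\qquad Q_U(p')=\int_{t_1}^{t_{k-1}}|U(t-L')-U(t-L)|^2\,\mathrm dt .
$$

*Step 1: the noise provides excitation in every mode.* Let $s$ lie in the last unit of time of an epoch, and let $0<\eta\le1$. On $[s-\eta,s]$ a single $\mathcal F_{s-1}$-measurable mode $p''$ is in use. Put $\xi_\eta=\xi1_{[s-\eta,s]}$. By linearity, on this interval $y=(\delta+\alpha)*\xi_\eta$ and $U=\beta*\xi_\eta$, up to $\mathcal F_{s-\eta}$-measurable terms, where
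$$
\alpha=\theta+\theta*\alpha+\delta_L*\beta,\qquad\beta=-\kappa''-\kappa''*\alpha-r''_{L''}*\beta .
$$
Gronwall's inequality gives $|\alpha|+|\beta|\le C$ on $[0,1]$.

Take $\eta=1$. The difference $U(s-L')-U(s-L)$ is $\mathcal F_{s-1}$-measurable, because $L=L'$ or $L,L'\ge1$. Given $\mathcal F_{s-1}$, the variable $\Delta(s)$ is therefore Gaussian with variance
$$
\|(\delta+\alpha)*h\|^2_{L^2(0,1)}\ge c\|h\|^2 .
$$
The inequality holds because $\delta+\alpha$ has a uniformly bounded Volterra inverse on $[0,1]$.

If the delay is unknown, Lemma 1(b) gives $\beta(\tau)=-\kappa''(0)+O(\tau)$. Hence $|\beta|\ge c_0/4$ on a fixed interval $[0,\eta_0]\subset[0,1]$. For $L'\ne L$, take $\eta=\min\{\eta_0,|L-L'|\}$. Given $\mathcal F_{s-\eta}$, the variable $U(s)-U(s-|L-L'|)$ is then Gaussian with variance at least $c|L-L'|$.

A Gaussian variable $X$ of variance $\sigma^2$ and arbitrary mean satisfies $\mathbb Ee^{-X^2}\le(1+2\sigma^2)^{-1/2}$. For either of the two processes $X(s)$ above, Jensen's inequality gives
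$$
\exp\Big(-\sum_{i=1}^{k-3}\int_0^1X(t_{i+1}-\tau)^2\,\mathrm d\tau\Big)\le\int_0^1\exp\Big(-\sum_{i=1}^{k-3}X(t_{i+1}-\tau)^2\Big)\mathrm d\tau .
$$
Conditioning successively, we obtain
$$
\mathbb Ee^{-Q(p')}\le Ce^{-ck\|\theta'-\theta\|^2},\qquad\mathbb Ee^{-Q_U(p')}\le Ce^{-ck|L'-L|}.\tag{22}
$$

*Step 2: likelihood comparison.* Put $x=\log|\mathcal N_k|+k^{1/3}$. The variables $\exp(\pm\frac12\int\Delta\,\mathrm dW-\frac18Q)$ have mean at most one. By Markov's inequality, (22) and a union bound, outside a negligible event every $p'\in\mathcal N_k$ satisfies
$$
\Big|\int\Delta\,\mathrm dW\Big|\le\tfrac14Q(p')+2x,\qquad Q(p')\ge ck\|\theta'-\theta\|^2-x,\qquad Q_U(p')\ge ck|L'-L|-x .
$$
Up to a term independent of $p'$, the criterion (15) equals $\int\Delta\,\mathrm dW-\frac12Q(p')$. Let $p^\circ\in\mathcal N_k$ be within $k^{-1/3}$ of $p$. Comparing the criterion at $\bar p_k$ and $p^\circ$ gives
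$$
Q(\bar p_k)\le3Q(p^\circ)+16x .
$$
Lemma 4, summed over epochs, gives $Q(p^\circ)\prec k^{1/3}$. Hence $Q(\bar p_k)\prec k^{1/3}$ and $\|\bar\theta_k-\theta\|\prec k^{-1/3}$. By (20) again,
$$
Q_U(\bar p_k)\le2Q(\bar p_k)+2\sum_{i\le k}\Lambda_i\big(\|\bar\theta_k-\theta\|^2+Ci^{-2}\big)\prec k^{1/3}.
$$
Therefore $|\bar L_k-L|\prec k^{-2/3}$. ∎

### 4.3 Expansion of the corrected estimate

We repeatedly use the following fact. If $h$ is $\mathcal F_{t_{k-1}}$-measurable and supported in $[0,2H]$, and $t\in I_k$, then $(h*\xi)(t)$ has conditional law $N(0,\|h\|^2)$ given $\mathcal F_{t_{k-1}}$.

Put $n=k-2$, $h_i=\bar\theta_i-\theta$ and $\Delta_i=b_{\bar p_i}-b$. By (4) and (16),
$$
Z_i-\theta=h_i+\sum_{j\le K_i}(m_{ij}-a_{ij})e_j,
$$
where
$$
m_{ij}=\frac1\ell\int_{I_i}(\psi_{ij}*y)\,\mathrm dW,\qquad a_{ij}=\frac1\ell\int_{I_i}(\psi_{ij}*y)\Delta_i\,\mathrm dt .
$$
For $j\le K_i$, Lemma 1(d) gives $\|\psi_{ij}\|_\infty\le C$ and $V(\psi_{ij})\le CK_i$. Let $B_k$ and $P_k$ be the kernels in (13) for $p'=\hat p_k$.

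**Lemma 6.** *We have $\operatorname{dist}(\hat p_k,p)\prec k^{-1/3}$, and $\hat p_k=(\hat\theta_k,\bar L_k)$ outside a negligible event. For $t\in I_k$,*
$$
z(t)\prec k^{-1/3},\qquad z(t)-(B_k*\xi)(t)\prec k^{-2/3}.\tag{23}
$$

*Proof.* Lemmas 4 and 5 give $\|\Delta_i\|_{L^2(I_i)}\prec i^{-1/3}$. For a unit vector $\phi$ in the range of $\Pi_i$, the kernel $\Gamma_{\bar p_i}^{-1}\phi$ has norm at most $C$ and variation at most $CK_i$. By duality and (20),
$$
\Big(\sum_{j\le K_i}a_{ij}^2\Big)^{1/2}\le C\Lambda_i^{1/2}\|\Delta_i\|_{L^2(I_i)}\prec i^{-1/3}.
$$
For each $j$, the Burkholder–Davis–Gundy inequality gives $\sum_{i\le n}m_{ij}1_{\{j\le K_i\}}\prec k^{1/2}$. Consequently
$$
\Big\|\hat\theta_k-\frac1n\sum_{i\le n}\bar\theta_i\Big\|\prec k^{-1/3}+K_n^{1/2}k^{-1/2}\prec k^{-1/3}.
$$
This difference lies in the range of $\Pi_n$, so its $H^1$ norm is $\prec k^{-1/12}$. The average of the $\bar\theta_i$ has $H^1$ norm at most $M$, and its distance from $\theta$ is $\prec k^{-1/3}$. With Lemma 1(b), the assertions about $\hat p_k$ follow.

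Outside a negligible event, epoch $k$ is quiet and $\operatorname{dist}(\hat p_k,p)\le\varepsilon_0$. Mode $\hat p_k$ is then kept throughout $I_k$, and $z=B_k*\xi+P_k*z$ there. By Lemma 1(a), $\|B_k\|+\|P_k\|\prec k^{-1/3}$. With Lemma 3 this gives the first bound in (23). Inserting that bound into $P_k*z$ gives the second. ∎

Define, using the true parameter,
$$
\zeta_i=\sum_{j\le K_i}\zeta_{ij}e_j,\qquad\zeta_{ij}=\frac1\ell\int_{I_i}\big((\Gamma^{-1}e_j)*F*\xi\big)\,\mathrm dW .
$$

**Lemma 7.** *$\big\|\hat\theta_k-\theta-\frac1n\sum_{i\le n}\zeta_i\big\|_{-1}\prec k^{-13/24}$.*

*Proof.* We have
$$
Z_i-\theta-\zeta_i=(I-\Pi_i)h_i+\sum_{j\le K_i}\big[(m_{ij}-\zeta_{ij})-(a_{ij}-\langle h_i,e_j\rangle)\big]e_j .
$$
The first term satisfies $\|(I-\Pi_i)h_i\|_{-1}\le\|h_i\|/K_i\prec i^{-7/12}$. The weights in $\|\cdot\|_{-1}$ are summable. It therefore suffices to show, uniformly in $j$, that the sum of the brackets over $i\le n$ with $K_i\ge j$ is $\prec k^{11/24}$.

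By (8), the integrand of $\ell(m_{ij}-\zeta_{ij})$ is
$$
(\psi_{ij}-\Gamma^{-1}e_j)*F*\xi+\psi_{ij}*z(\cdot-L)\prec i^{-1/3}.
$$
The sum of these martingale terms is $\prec k^{1/6}$.

To treat $a_{ij}$, put
$$
\varphi=\psi_{ij}*F*\xi,\qquad\nu=A*z,\qquad G=h_i*F-(\delta_{\bar L_i}-\delta_L)*\kappa .
$$
By (1), $\|G\|\le C\operatorname{dist}(\bar p_i,p)$. By (8),
$$
\psi_{ij}*y=\varphi+\psi_{ij}*z(\cdot-L),\qquad\Delta_i=G*\xi+h_i*z(\cdot-L)+\nu(\cdot-\bar L_i)-\nu(\cdot-L).
$$
In view of (23), up to a term $\prec i^{-2/3}$ the quantity $a_{ij}$ equals
$$
\frac1\ell\int_{I_i}\varphi\,(G*\xi)\,\mathrm dt+\frac1\ell\int\nu(t)\big[(\varphi1_{I_i})(t+\bar L_i)-(\varphi1_{I_i})(t+L)\big]\mathrm dt.\tag{24}
$$

Given $\mathcal F_{t_{i-1}}$, the bracket in (24) is a centered Gaussian process. When both arguments lie in $I_i$, its variance is at most $CK_i|\bar L_i-L|$, by (1). Exactly one argument lies in $I_i$ on a set of measure at most $2|\bar L_i-L|$, and there the variance is at most $C$. So the $L^2$ norm of the bracket is $\prec i^{1/8-1/3}$. Since $\nu\prec i^{-1/3}$, the second term of (24) is $\prec i^{-13/24}$.

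Call the first term $\gamma_{ij}$. Then $\gamma_{ij}\prec i^{-1/3}$, and (1) and Lemma 1(d) give
$$
\begin{aligned}
\mathbb E[\gamma_{ij}\mid\mathcal F_{t_{i-1}}]&=\langle\psi_{ij}*F,G\rangle=\langle e_j,\Gamma_{\bar p_i}^{-1}\Gamma h_i\rangle+O(|\bar L_i-L|)\\
&=\langle e_j,h_i\rangle+O(\operatorname{dist}(\bar p_i,p)^2).
\end{aligned}
$$
The last remainder is $\prec i^{-2/3}$. The centered variables $\gamma_{ij}-\mathbb E[\gamma_{ij}\mid\mathcal F_{t_{i-1}}]$ are $\mathcal F_{t_{i+1}}$-measurable. They are thus martingale differences along even $i$ and along odd $i$, and by Burkholder's inequality their sum is $\prec k^{1/6}$. Adding all contributions gives the bound $k^{11/24}$. ∎

### 4.4 Proof of Theorem 1

Let $t\in I_k$. By Lemmas 1(c), 6 and 7,
$$
\Big\|B_k-\frac1n\sum_{i\le n}\mathcal J\zeta_i\Big\|\prec k^{-13/24}.
$$
By the Itô isometry and (11), the $\zeta_i$ are centered and uncorrelated, with covariance operators $\ell^{-1}\Pi_i\Gamma^{-1}\Pi_i$. Lemma 1(c) also gives $\|\mathcal J(I-\Pi_i)\|^2_{\rm HS}\le C/K_i$. Therefore
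$$
\mathbb E\Big\|\frac1n\sum_{i\le n}\mathcal J\zeta_i\Big\|^2=\frac1{n^2\ell}\sum_{i\le n}\operatorname{tr}(\mathcal J\Pi_i\Gamma^{-1}\Pi_i\mathcal J^*)=\frac{d(p)+O(k^{-1/8})}{n\ell}.
$$
Now $\mathbb E(B_k*\xi)(t)^2=\mathbb E\|B_k\|^2$ and $n\ell=t+O(1)$. With (23) and the Cauchy–Schwarz inequality we get
$$
\mathbb Ez(t)^2=d(p)/t+O(t^{-25/24+\varepsilon})
$$
for every $\varepsilon>0$. This implies the first formula in (18), and the second follows from (9).

For large $t$, (8) gives $y-y^*=z(\cdot-L)$ and $U-U^*=A*z$. Along characteristics,
$$
(\tilde u-\tilde u^*)(x,t)=(U-U^*)(t+x-L)+\int_x^1\theta(s)(y-y^*)(t+x-s)\,\mathrm ds .
$$
Since $u\mapsto\tilde u$ has a bounded inverse on $L^2(0,1)$, (19) follows from (18). ∎

## 5. Optimality of the controller and the role of the delay

We use the following form of Girsanov's theorem [23, Chapter 7]. Suppose that $\mathrm dY=b\,\mathrm dt+\mathrm dW$ on $[1,T]$, where $b$ is a causal functional of $Y$ that is square integrable for every continuous path. Then the law of $Y-Y(1)$ has density $\exp(\int b\,\mathrm dY-\frac12\int b^2\,\mathrm dt)$ with respect to Wiener measure.

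### 5.1 A matching lower bound

**Theorem 2.** *Let $\theta_0\in H^1$ and $L\ge1$, and take zero initial data. For every $H^1$ neighborhood $\mathcal U$ of $\theta_0$,*
$$
\liminf_{T\to\infty}\ \inf_{\text{controllers}}\ \sup_{\theta\in\mathcal U}\frac{\mathcal R_{(\theta,L)}(T)}{\log T}\ge d(\theta_0,L).
$$

For (2)–(3), the bound thus applies even when $f$, $D$ and $T$ are known and $g$ is known to lie in an arbitrarily small $H^1$ ball.

*Proof.* Here $\Gamma$, $\mathcal J$ and $d$ refer to $(\theta_0,L)$, and $H=L+1$. Fix an integer $K$, a number $R>0$ and a small $\varepsilon>0$, so that $\theta_a=\theta_0+\sum_{j\le K}a_je_j\in\mathcal U$ for $|a|\le\varepsilon$. Draw $a$, independently of $W$, from the density $\pi(a)\propto(\varepsilon^2-|a|^2)_+^4$. Expectations now include $a$.

For any controller, the averaged regret is $\rho+O(1)$, where $\rho=\mathbb E\int_0^{T-L}z^2\,\mathrm dt$ and the $O(1)$ does not depend on the controller. We may assume $\rho\le(d+1)\log T$. Let $1+H\le t\le T-L$, and put $n_t^2=\mathbb E\int_{t-H}^tz^2$.

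*Step 1: a van Trees inequality.* Let $\varphi_j=e_j*y$ and $G_t=\int_1^t\varphi\varphi^\top\mathrm ds$. By Girsanov's theorem, the posterior given $Y|_{[0,t]}$ has the form
$$
\pi_t(a)\propto\pi(a)\exp\big(a\cdot m_t-\tfrac12a^\top G_ta\big),
$$
where $m_t$ is determined by the observed path. For a fixed path, $z_a(t)=(F_a*U+\kappa_a*y)(t)$ is smooth in $a$.

Let $v$ be a function of the observed path with $|v|\le R$, and put $\sigma=v\cdot\nabla\log\pi_t$. Integration by parts in $a$ gives
$$
\int z_a\sigma\,\pi_t=-\int v\cdot\nabla z_a\,\pi_t,\qquad\int\sigma^2\pi_t=v^\top G_tv-\int v^\top(\nabla^2\log\pi)v\,\pi_t .
$$
The matrix $\nabla^2\log\pi$ is integrable under $\pi$. Expanding $(z_a+\sigma/t)^2\ge0$ and averaging, we obtain
$$
\mathbb Ez(t)^2\ge\frac2t\,\mathbb E[v\cdot\nabla z_a(t)]-\frac1{t^2}\,\mathbb E[v^\top G_tv]-\frac{C_{K,R,\varepsilon}}{t^2}.\tag{25}
$$

*Step 2: the gradient and the information matrix.* When the true parameter is $a$, (8) shows that the derivative at a point $a'$ is
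$$
\partial_jz_{a'}=(\partial_j\kappa_{a'}*F_a-\partial_jF_{a'}*\kappa_a)*\xi+(\partial_jF_{a'}*A_a+\delta_L*\partial_j\kappa_{a'})*z .
$$
At $a=a'=0$ the first kernel is $-\mathcal Je_j$, by Lemma 1(c). Put $X_j=-((\mathcal Je_j)*\xi)(t)$. The vector $X$ is centered Gaussian with covariance $\Sigma_{ij}=\langle\mathcal Je_i,\mathcal Je_j\rangle$. Both $\nabla z_a(t)$ and the observable vector $\nabla z_0(t)$ are within $C_K(\varepsilon+n_t)$ of $X$ in $L^2(\mathbb P)$.

Similarly, $\varphi_j=e_j*F_a*\xi+e_j*z(\cdot-L)$. Given $a$, the first terms form an $H$-dependent Gaussian process that is stationary after time $1+H$. Its covariance matrix is $\Gamma_K+O(\varepsilon)$, where $\Gamma_K=(\langle e_i,\Gamma e_j\rangle)_{i,j\le K}$. Hence
$$
\mathbb E\|G_t-t\Gamma_K\|\le C_K\big(\varepsilon t+\sqrt t+\sqrt{t\rho}+\rho\big).
$$

*Step 3: conclusion.* Let $\mathsf P_R$ be the projection onto the ball of radius $R$, which is 1-Lipschitz. Choose $v=\mathsf P_R(\Gamma_K^{-1}\nabla z_0(t))$, and set
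$$
v_*=\mathsf P_R(\Gamma_K^{-1}X),\qquad d_{K,R}=\mathbb E[2v_*\cdot X-v_*^\top\Gamma_Kv_*].
$$
Then (25) and Step 2 give
$$
\mathbb Ez(t)^2\ge\frac{d_{K,R}-C_{K,R}\,\varepsilon}t-C_{K,R,\varepsilon}\Big(\frac{n_t}t+\frac{\sqrt t+\sqrt{t\rho}+\rho}{t^2}\Big).
$$
Integrate over $[\log T,T-L]$. Since $\int n_t^2\,\mathrm dt\le H\rho$ and $\rho=O(\log T)$, the last bracket contributes $O(1)$. Thus
$$
\rho\ge(d_{K,R}-C_{K,R}\,\varepsilon-o(1))\log T,
$$
uniformly over the controllers considered.

Let $\varepsilon\to0$ and then $R\to\infty$. The constant tends to $\operatorname{tr}(\Gamma_K^{-1}\Sigma)$. Because $\Gamma$ is coercive, the Galerkin inverses $\Gamma_K^{-1}$, extended by zero, are uniformly bounded and converge strongly to $\Gamma^{-1}$. Since $\mathcal J$ is Hilbert–Schmidt, $\operatorname{tr}(\Gamma_K^{-1}\Sigma)=\operatorname{tr}(\mathcal J\Gamma_K^{-1}\mathcal J^*)\to d$ as $K\to\infty$. ∎

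### 5.2 The transition at the transit time

**Theorem 3.** *Consider (4) with a known $L>0$ and zero initial data. For $M>0$, let*
$$
\mathcal R^*(T)=\inf_{\text{controllers}}\ \sup_{\|\theta\|_{H^1}\le M}\mathcal R_{(\theta,L)}(T).
$$

*(i) If $L\ge1$, then $\mathcal R^*(T)=(d^*+o(1))\log T$, where $d^*=\sup_{\|\theta\|_{H^1}\le M}d(\theta,L)\in(0,\infty)$.*

*(ii) If $L<1$, then $cT^{1/3}\le\mathcal R^*(T)\le C_\varepsilon T^{1/3+\varepsilon}$ for every $\varepsilon>0$ and all large $T$.*

*Proof.* (i) By Lemma 1 and (14), $d$ is bounded and continuous on the ball. It is positive when $\theta$ is a positive constant, since then $\varrho>0$ on $(0,2L)$. Theorem 1 gives the upper bound, and Theorem 2 at interior points gives the lower bound.

(ii) Lemma 1(a) and Lemmas 2–5 were proved for every known $L>0$. Use the controller with $\hat p_k=\bar p_k$. The last paragraph of the proof of Lemma 6 gives $z(t)\prec k^{-1/3}$ on $I_k$, and (9) gives the upper bound.

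For the lower bound, put $\lambda=\min\{L,1-L\}$ and divide $(1-\lambda,1)$ into $m\ge8$ equal cells. On each cell place either zero or a fixed smooth bump, rescaled to the cell and of height $c/m$. For small $c$, all the resulting kernels lie in the ball. By the Varshamov–Gilbert bound [24], there are at least $2^{m/8}$ binary words of length $m$ at pairwise Hamming distance at least $m/8$. We obtain a family $\mathcal K$ of kernels with
$$
2^{m/8}\le|\mathcal K|\le2^m,\qquad\|\theta-\theta'\|^2\ge c/m^2\quad\text{for distinct }\theta,\theta'\in\mathcal K .
$$

These kernels vanish on $[0,L]$, so $r_L=0$. They also vanish on $[0,1-L]$, while $y=0$ on $[0,L]$. Hence $y|_{[0,1]}$ is the same for all of them. Let $\mathbb P_\theta$ be the law of $Y-Y(1)$ on $[1,T]$, and let $\mathbb W$ be Wiener measure. We may assume that the regrets are finite. Girsanov's theorem then gives
$$
\mathcal R_{(\theta,L)}(T)=2\operatorname{KL}(\mathbb P_\theta\,\|\,\mathbb W).\tag{26}
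$$

Fix distinct $\theta,\theta'\in\mathcal K$, and put $\Delta=(\theta'-\theta)*y$ and $Q=\int_1^T\Delta^2\,\mathrm dt$. For $s\ge2$, the value $\Delta(s)$ involves only the increments of $Y$ on $[s-1,s-1+\lambda]$. There the drift $b$ is $\mathcal F_{s-1}$-measurable, because $\lambda\le L$ and $\lambda\le\frac12$. For every controller, $\Delta(s)$ is therefore conditionally Gaussian with variance $\|\theta'-\theta\|^2$. The argument leading to (22), applied to consecutive unit intervals, gives $\mathbb E_\theta e^{-Q/8}\le Ce^{-cT/m^2}$. By the Markov and Cauchy–Schwarz inequalities,
$$
\mathbb P_\theta\Big(\int\Delta\,\mathrm dW\ge\tfrac12Q\Big)\le\mathbb E_\theta\, e^{\frac14\int\Delta\,\mathrm dW-\frac18Q}\le\big(\mathbb E_\theta e^{-Q/8}\big)^{1/2}.
$$
So maximum likelihood on $\mathcal K$ errs with probability at most $C2^me^{-cT/m^2}$. This is at most $\frac12$ if $m=\lfloor c_1T^{1/3}\rfloor$, with $c_1$ small and $T$ large.

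By Fano's inequality, the mutual information between a uniformly chosen $\theta\in\mathcal K$ and $Y$ is at least $\frac12\log|\mathcal K|-\log2$. It is also at most the average of $\operatorname{KL}(\mathbb P_\theta\,\|\,\mathbb W)$. By (26), some $\theta\in\mathcal K$ has regret at least $cT^{1/3}$. ∎

**Remark 3.** A longer delay does not improve regulation itself, since the optimal cost rate $\|r_L\|^2$ is nondecreasing in $L$. What drops at $L=1$ is the additional cost of not knowing the plant.

## 6. Example

Let $f=0$ and $g\equiv\gamma>0$, so that $\theta\equiv\gamma$. The open loop is unstable when $\gamma>1$. Since $r>0$, we have $\kappa(0)>0$ for every $D$. Theorem 1 therefore applies on any bounded delay interval, with suitable $M$ and $c_0$. The controller is not told that $g$ is constant.

For $0\le D<1$ and $\gamma\to0$, we have $\Gamma=I+O(\gamma)$ and $\varrho=2\gamma1_{[0,1)}+O(\gamma^2)$. To first order, the kernel in (14) equals $2\gamma$ on a triangle of area $(1-D)^2/2$. Hence
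$$
d(p)=2(1-D)^2\gamma^2+O(\gamma^3).
$$

## 7. Conclusion

Under Assumption 1, the optimal minimum-variance regret of a first-order hyperbolic PIDE with unknown coefficient functions and unknown input delay grows like $d(p)\log T$ in the local minimax sense. The trace $d(p)$ takes the place of the number of parameters in the classical logarithm law, and ignorance of the delay does not increase it. For known delays, the logarithmic law over an $H^1$ ball holds exactly when the loop delay is at least the transit time.

The results do not cover an unknown delay with $\kappa(0)=0$, merely continuous coefficients, or costs that penalize the input. The pilot (15) is an exhaustive search, and we make no claim of computational efficiency.
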